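# A Sharp Limit on Tuning Thompson Sampling for Bayesian Optimization with Preferential Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential Feedback Thompson Sampling (PF-TS) duels the maximizers of two independent posterior draws. Its known regret bound equals that of Thompson Sampling (TS) with scalar feedback. We show that the two algorithms differ polynomially once their exploration scale is tuned. We construct a diagonal kernel on $K+2$ arms for which scalar TS has regret $\tilde O(\sqrt{KT})$, while the best fixed scale gives PF-TS worst-case regret $\tilde\Theta(K^{3/4}\sqrt T)$. The critical scale is $K^{1/4}$. Below it, PF-TS can bias its own estimate and then duel a suboptimal arm against itself for almost the whole horizon. Above it, this cannot happen for any diagonal kernel in the same weak-signal regime.

## 1 INTRODUCTION

In Bayesian Optimization from Human Feedback (BOHF), a learner maximizes a utility that it observes only through noisy pairwise comparisons. Lazzaro et al. (2026) proposed PF-TS for this problem. The algorithm fits a Bradley–Terry model, draws two independent Gaussian perturbations of the fit, and duels their maximizers. The perturbations are multiplied by an *exploration scale*. They use a scale $\beta_t(\delta)$ of order $\sqrt{\Gamma(t)}$, where $\Gamma$ is the maximum information gain, and their Theorem 1 bounds the regret by

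$$\tilde O\big(\beta_T(\delta)\sqrt{T\,\Gamma(T)}\big).\tag{1}$$

This is also the bound known for scalar GP-TS (Chowdhury and Gopalan, 2017).

Both bounds pay a factor $\sqrt{\Gamma(T)}$ for the large scale. We ask how much of this factor a smaller scale can save, and whether the two algorithms still match afterwards. We answer both questions for independent arms with weak signals. On the kernel we construct, $\Gamma(T)=\tilde\Theta(K)$ and $\log T=\Theta(\log K)$, and the worst-case regrets are as follows.

| Algorithm | Scale | Regret |
|---|---|---|
| PF-TS | $\beta_t(\delta)$ | $\tilde\Omega(\Gamma(T)\sqrt T)$ |
| PF-TS | best fixed scale | $\tilde\Theta(\Gamma(T)^{3/4}\sqrt T)$ |
| Scalar GP-TS | polylogarithmic | $\tilde O(\Gamma(T)^{1/2}\sqrt T)$ |

Thus tuning improves (1) by a factor $\Gamma(T)^{1/4}$ on this kernel, and by no more.

### 1.1 Contributions

(i) We show that PF-TS locks onto a suboptimal arm with probability at least $1/2-o(1)$, at every scale between a power of $\log K$ and nearly $K^{1/4}$. The link is almost linear on these instances, so saturation plays no role. (ii) We deduce that no fixed scale $v\ge1$ achieves regret below $\tilde\Omega(K^{3/4}\sqrt T)$. (iii) We prove a matching upper bound for every diagonal kernel in the regime and every utility.

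### 1.2 Related Work

**Bayesian Optimization with Preference Feedback.** The rate (1) was first obtained by Pásztor et al. (2024). Kayal et al. (2025) reach $\tilde O(\sqrt{T\Gamma(T)})$ by batched elimination, and Ben Yahmed et al. (2026) refine the dependence on the link. These works do not analyze posterior sampling.

**Dueling Bandits.** Regret $O(\sqrt{KT})$ is achievable with $K$ arms (Saha and Gaillard, 2022), so our separation concerns the algorithm and not the feedback. Earlier double sampling methods add confidence bounds (Wu and Liu, 2016) or an optimistic term (Li et al., 2024).

**Lower Bounds for Thompson Sampling.** The closest work is Hamidi and Bayati (2020), who show that uninflated linear TS can have linear regret. Two of their ideas reappear here: many small selection biases can add up, and an uninformative action can freeze a wrong estimate. Their examples use actions that load on many coordinates at once, as does the bound for tempered posteriors of Jaiswal et al. (2026). Takeno and Iwazaki (2026) bound the regret tail of uninflated GP-TS from below. All of these concern scalar feedback, under which independent arms need no polynomial inflation (Agrawal and Goyal, 2017).

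**Adaptive Experiments.** Selection bias in bandit data is studied by Nie et al. (2018). External time trends are known to bias adaptive trials (Villar et al., 2018); in our example the algorithm creates the trend itself. Yan and Zhong (2026) show that inflation equalizes the play of identical arms under scalar feedback. Our scaling follows the weak-signal asymptotics of Kuang and Wager (2024).

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 BOHF Framework

The action set $\mathcal X$ is finite. The utility $f$ has norm $\|f\|\le B$ in the reproducing kernel Hilbert space of a known kernel $k\le1$. In round $t$ the learner picks $(x_t,x_t')$ and observes $y_t\sim\mathrm{Bernoulli}(\mu(f(x_t)-f(x'_t)))$, where $\mu(u)=1/(1+e^{-u})$. With $x^\star$ a maximizer of $f$, the regret is

$$R(T)=\sum_{t\le T}\frac{\mu(f(x^\star)-f(x_t))+\mu(f(x^\star)-f(x'_t))-1}{2}.$$

### 2.2 Preference Prediction and Sampling

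Let $\mathbf z_t=\mathbf 1_{x_t}-\mathbf 1_{x'_t}$, let $\mathbf k$ be the kernel matrix, and let $\kappa=\max_{x,x'}1/\dot\mu(f(x)-f(x'))$. The estimate $\hat f_t$ minimizes the logistic loss on past rounds plus $\frac\lambda2\|\cdot\|^2$. PF-TS plays the maximizers of two independent draws from

$$\mathcal N\Big(\hat f_t,\ v^2\Big(\mathbf k^{-1}+\frac1{\lambda\kappa}\sum_{t'<t}\mathbf z_{t'}\mathbf z_{t'}^\top\Big)^{-1}\Big).$$

By the Woodbury identity, the differences of such a draw have the dueling-kernel law used by Lazzaro et al. (2026). Their schedule is

$$v_t=\beta_t(\delta)=4B+2\sqrt{\tfrac{2\kappa}\lambda\big(\Gamma(t)+\log\tfrac1\delta\big)}.$$

Here $\Gamma(t)$ is the maximum of $\frac12\log\det\big(I+(\lambda\kappa)^{-1}\mathbf k\sum\mathbf z\mathbf z^\top\big)$ over $t$ pairs.

Replacing $(k,\lambda,v)$ by $(k/\lambda,1,v\sqrt\lambda)$ leaves the algorithm unchanged. We treat $\lambda$ as a constant and therefore set $\lambda=1$.

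## 3 INDEPENDENT ARMS: FROM SCALAR TO PREFERENTIAL FEEDBACK

### 3.1 The kernels

Fix an integer $q\ge5$, and then sufficiently large integers $A$ and $C$ depending only on $q$. Put

$$L=\log K,\qquad \omega=K^{-A},\qquad s=2\sqrt\omega,\qquad T=K^q/\omega .$$

Let $\mathcal K$ be the set of diagonal kernels on $K+2$ arms with diagonal entries in $[s^2,Ks^2]$. The kernel $k_\star\in\mathcal K$ has two *leaders*, arms $1$ and $2$, with variance $Ks^2$. Its other $K$ arms form the *field* $F$ and have variance $s^2$.

All asymptotic statements are as $K\to\infty$, uniformly in the scale, kernel and utility. We always take $1\le B\le K$, so $\kappa=4+o(1)$.

### 3.2 How comparisons couple independent arms

The following informal picture uses units of $s$. A field arm is selected slightly more often when it has been lucky. The selected field arm is therefore overrated, by an amount that starts at zero and grows to about $1/v$.

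A leader is rated against the ratings of its opponents. The leader that has played more of its duels recently thus gains on the other, and is then selected still more often. This produces a lead of order $1/v$, against sampling noise of order $v/\sqrt K$. When $v\ll K^{1/4}$, both draws end up selecting the same leader. A self-duel carries no information, so the error persists.

## 4 ANALYSIS

### 4.1 Two reference points

**Proposition 1.**

*(a) For every $k\in\mathcal K$ and $\|f\|\le B$, scalar GP-TS with unit Gaussian noise and scale $B+L$ has expected regret $O((B+L)L\sqrt{KT})$.*

*(b) Fix $B$ and $\delta$. For $k_\star$ we have $\Gamma(T)=\Theta(KL)$. There is an $f$ with $\|f\|\le1$ for which PF-TS with $v_t=\beta_t(\delta)$ has $R(T)=\Omega\big(\beta_T(\delta)\sqrt{T\Gamma(T)/L}\big)$ with probability $1-o(1)$.*

Part (a) is standard. Part (b) shows that (1) cannot be improved beyond logarithms without changing the scale.

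### 4.2 The performance of PF-TS at a fixed scale

**Theorem 1.** *Let $k=k_\star$ and $L^C\le v\le K^{1/4}L^{-C}$. There is an $f$ with $\|f\|\le1$ such that, with probability at least $1/2-o(1)$, PF-TS duels one suboptimal arm against itself in all but $o(T)$ rounds, and*

$$R(T)\ge\tfrac13K^{(q-3)/2}\sqrt{KT}.$$

**Theorem 2.**

*(a) Let $k=k_\star$ and $B=L^{C+3}$. For every $v\ge1$ there is an $f$ with $\|f\|\le B$ such that $R(T)=\Omega(L^{-C}K^{3/4}\sqrt T)$ with probability at least $1/2-o(1)$.*

*(b) For every $k\in\mathcal K$, $\|f\|\le B$ and $v\ge BK^{1/4}L^C$, we have $\mathbb E R(T)=O(vL^2\sqrt{KT})$.*

*In particular, for $k_\star$ and $B=L^{C+3}$,*

$$\inf_{v\ge1}\ \sup_{\|f\|\le B}\mathbb ER(T)=\tilde\Theta\big(\Gamma(T)^{3/4}\sqrt T\big).$$

**Proof sketch.** Swapping two coordinates of a draw shows that similar arms are selected with nearly equal probabilities. For the upper bound, we group the arms into $\tilde O(\sqrt K)$ classes, within which these probabilities agree to relative error $\tilde O(K^{-1/4})$. The class averages and the deviations from them then each contribute $\tilde O(K^{1/4})$ to the confidence width.

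For the lower bound, we keep the first-order term of the same expansion, which is the winner's curse of Section 3.2. The lead of one leader over the other obeys an unstable integral equation driven by Brownian motion. With equal leaders, one of them is locked out. A change of measure then makes the locked-out arm the best one.

**Remark 1.** The scale may depend on the kernel and the horizon, but it is constant during a run. The only time-varying schedule we treat is $\beta_t(\delta)$. For $v<L^C$, Theorem 2(a) rests on ordinary under-exploration, caused by $v\ll B$. The failure specific to preferences is that of Theorem 1.

## 5 CONCLUSION

PF-TS and scalar TS share a regret bound, but their best achievable regrets differ polynomially even for independent arms. In the weak-signal regime, scale $K^{1/4}$ and regret $K^{3/4}\sqrt T$ are necessary and sufficient for PF-TS, up to logarithms. Our example uses unequal prior variances. We do not settle the identity or Matérn kernels, general schedules, or joint tuning of $\lambda$.

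## References

- Abbasi-Yadkori, Pál and Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Agrawal and Goyal (2017). Near-optimal regret bounds for Thompson sampling. *JACM*.
- Ben Yahmed, Abeille and Calauzènes (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- Chowdhury and Gopalan (2017). On kernelized multi-armed bandits. *ICML*.
- Ethier and Kurtz (1986). *Markov Processes: Characterization and Convergence*. Wiley.
- Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
- Hamidi and Bayati (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
- Jaiswal, Pati, Bhattacharya and Mallick (2026). Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999.
- Kayal, Vakili, Toni, Shiu and Bernacchia (2025). Bayesian optimization from human feedback: Near-optimal regret bounds. *ICML*.
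- Kuang and Wager (2024). Weak signal asymptotics for sequentially randomized experiments. *Management Science*.
- Lazzaro, Buffelli, Shiu and Vakili (2026). A finite time analysis of Thompson sampling for Bayesian optimization with preferential feedback. *AISTATS*.
- Li, Zhao and Gu (2024). Feel-Good Thompson sampling for contextual dueling bandits. *ICML*.
- Nie, Tian, Taylor and Zou (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.
- Pásztor, Kassraie and Krause (2024). Bandits with preference feedback: A Stackelberg game perspective. *NeurIPS*.
- Saha and Gaillard (2022). Versatile dueling bandits. *ICML*.
- Takeno and Iwazaki (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- Villar, Bowden and Wason (2018). Response-adaptive designs for binary responses: How to offer patient benefit while being robust to time trends? *Pharmaceutical Statistics*.
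- Wu and Liu (2016). Double Thompson sampling for dueling bandits. *NeurIPS*.
- Yan and Zhong (2026). Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014.

# Appendix

## A Notation and Background Material

**Units.** We measure utilities in units of $s$. Each round lasts $\omega$ units of time $\tau$, so the horizon is $K^q$. Put $\Lambda_x=s^2/k(x,x)\in[1/K,1]$, so that $\|f\|^2=\sum_x\Lambda_xf_x^2$. Let $\Delta_x$ be the gap of arm $x$, and let $p_x$ be the conditional probability that a draw selects $x$ in the current round.

With sums and integrals over the past, define

$$N_{xy}=2\!\int\! p_xp_y\,d\tau,\quad N_x=2\!\int\! p_x\,d\tau,\quad n_x=\Lambda_x+N_x,\quad W=s\sum_t\mathbf z_t\big(y_t-\mu(s\mathbf z_t^\top f)\big).$$

Add a ground node $0$ with $N_{x0}=\Lambda_x$, and extend every vector by $g_0=0$. Define $V$, $e$ and $\sigma$ by

$$\|g\|_V^2=\!\!\sum_{\{x,y\}\subset\mathcal X\cup\{0\}}\!\!N_{xy}(g_x-g_y)^2,\qquad e=V^{-1}(W-\Lambda f),\qquad \sigma(x,y)=\|\mathbf 1_x-\mathbf 1_y\|_{V^{-1}}.$$

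For $x\ne y$ we have $\sigma(x,y)\ge n_x^{-1/2}$.

**Conventions.** A quantity is *negligible* if it is at most $\sqrt\omega K^{O(1)}$, with exponent depending only on $q$. By the choice of $A$, it is then below every power of $1/K$ that we need. An event holds *w.o.p.* (with overwhelming probability) if it fails with probability below every power of $1/K$. The notation $\tilde O$ hides powers of $L$ that do not depend on $C$. We write $\Phi$ for the standard normal distribution function.

**The good event.** Consider a martingale $X$ with negligible increments and predictable variation $\langle X\rangle\le K^{O(1)}$. Applying Freedman's (1975) inequality on dyadic ranges of $\langle X\rangle$ gives, for $1\le u\le L$,

$$|X|\le u\sqrt{\langle X\rangle+K^{-2}}\ \text{ at all times, except with probability }O(L)e^{-u^2/5}.\tag{2}$$

We work on the following event, which holds w.o.p.

- (G1) The number of duels of each pair, multiplied by $\omega$, is within a negligible amount of its compensator.
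- (G2) Inequality (2) holds with $u=L$ for the polynomially many martingales used below.
- (G3) For each of the fixed subspaces used below, $\langle g,W\rangle=O(\sqrt{DL}+L)\|g\|_V$ for all $g$ in the subspace, where $D$ is its dimension.

Property (G1) is Azuma's inequality. Property (G3) follows from (G1) and Theorem 1 of Abbasi-Yadkori et al. (2011). That theorem says that, with probability $1-\delta$ and at all times, a self-normalized sum with 1-sub-Gaussian noise has squared norm at most $\log(\det V_t/\det V_0)+2\log(1/\delta)$. We take $\delta=e^{-L^2}$.

**Lemma 1.** *For $v\ge1$, the law of a draw $\tilde f$ is within negligible total variation of $\mathcal N(f+e,v^2V^{-1})$. This remains true if the algorithm uses any $\kappa$ negligibly close to $4$. Moreover,*

$$R(T)=\tfrac14K^{-q/2}\sqrt T\Big((1+o(1))\sum_xN_x\Delta_x+o(1)\Big).\tag{3}$$

*Proof.* The penalized loss is $1/K$-strongly convex. Its gradient at $g$ is

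$$\Lambda g+s\sum_t\mathbf z_t\big(\mu(s\mathbf z_t^\top g)-\mu(s\mathbf z_t^\top f)\big)-W.$$

Take $g=f+e$, which has size $K^{O(1)}$, and expand $\mu(u)=\frac12+\frac u4+O(|u|^3)$. By (G1), the linear terms cancel up to a negligible amount. The cubic terms total $s^4TK^{O(1)}$, which is negligible. Hence $\hat f-f-e$ is negligible.

The sampling precision is $v^{-2}(\Lambda+\frac4\kappa\omega\sum\mathbf z_t\mathbf z_t^\top)$, so (G1) gives the first claim. The same expansion and (G1) give (3). ∎

From now on we treat draws as having this Gaussian law.

**Change of measure.** Suppose $f$ and $f'$ differ only at arm $x$, by $\Delta$. Let $\mathcal A$ be an event on which $x$ meets another arm in at most $\tau_0/\omega$ rounds. For a fixed algorithm,

$$|\Pr\nolimits_f(\mathcal A)-\Pr\nolimits_{f'}(\mathcal A)|=O(\Delta\sqrt{\tau_0}).\tag{4}$$

To see this, stop the run before the outcome of the first excess round. Each earlier round in which $x$ meets another arm adds $O(s^2\Delta^2)$ to the relative entropy, and Pinsker's inequality applies.

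## B Similar Arms Are Played Almost Equally

### B.1 Balanced runs

Fix a partition of the arms into $D$ classes, and let $\Pi$ average a vector within each class. Fix $\varepsilon\in[K^{-1/4},L^{-C}]$, put $\theta=L^5\varepsilon$, and assume $\Lambda_j=(1\pm2\varepsilon)(\Pi\Lambda)_j$.

A class is *idle* in a round if its total selection probability is below $K^{-q-10}$. Idle rounds add at most $2K^{-10}$ to the counts of that class. Every estimate below absorbs this amount, so we omit it.

The run is *balanced* if $p_j=(1\pm\theta)(\Pi p)_j$ for every non-idle class in every earlier round. Put

$$[g]=\|\Pi g\|_V+\theta\|g\|_V,\qquad Z=L\sqrt D+L\theta\sqrt K+B.$$

**Lemma 2.** *In a balanced run, $[e]=O(Z)$, and $|e_x-e_y|=O(Z)\,\sigma(x,y)$ for all $x,y$.*

*Proof.* Define $V_\Pi$ like $V$, using $\Pi p$ and $\Pi\Lambda$. Comparing edge weights gives $V=(1\pm O(\theta))V_\Pi$ as quadratic forms. The matrix $V_\Pi$ commutes with $\Pi$. It multiplies each zero-sum vector supported on a class by the class average of $n_j$.

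Let $e'=V_\Pi^{-1}(W-\Lambda f)$. By (G3), $\|e\|_V=O(L\sqrt K+B)$, so $\|e-e'\|_V=O(\theta)\|e\|_V=O(Z)$. Applying (G3) on the range of $\Pi$ gives $\|\Pi e'\|_V=O(Z)$. By (G2), the entries of $e'-\Pi e'$ are $O((L+B)n_x^{-1/2})$. These three bounds give both claims. ∎

### B.2 The swap expansion

Consider a class $Q$ of size $m$. Bars denote averages over $Q$, and $n$ is the average of $n_j$. Let $f^Q$ be $f$ with its values on $Q$ replaced by their mean. Put $g=\tilde f-f^Q$ and $b=V\,\mathbb Eg$, and define

$$\xi_j=\frac{\sqrt n(g_j-\bar g)}v,\qquad w_j=\frac{b_j-\bar b}{v\sqrt n},\qquad d_j=\frac{n_j}n-1,\qquad\chi=\frac{1+[\mathbb Eg]/v}{\sqrt m}.$$

**Lemma 3.** *There is an absolute constant $c_0\ge1$ with the following property. Suppose that, whenever the run is balanced, every non-singleton class satisfies*

$$\max_{j\in Q}|b_j|\le3L\varepsilon v\sqrt n,\qquad\chi\le L^{-c_0}.\tag{5}$$

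*Then the run stays balanced. In each such class, $\xi_j$ has mean $\tilde O(\varepsilon)$ and variance at most $1+O(\theta)$. In non-idle rounds,*

$$p_j/\bar p=1+\alpha w_j-\alpha'd_j+\tilde O(\varepsilon^2+\varepsilon\chi),\tag{6}$$

*where $\alpha\in[2,L]$ and $\alpha'\in[1,L^2]$ do not depend on $j$. Up to a negligible error, $\alpha=\mathbb E[\max_j\xi_j\mid\text{the winner is in }Q]$.*

*Proof.* **Step 1: the opponents.** For an arbitrary vector $u$, define

$$G_j(u)=\sum_y(N_{jy}-\bar N_{\cdot y})(u_y-\bar u),$$

where $y$ includes the ground node. Balance gives $N_{jy}=(1\pm O(\theta))\bar N_{\cdot y}$. Hence $\|u\|_V^2\ge\frac m4\sum_y\bar N_{\cdot y}(u_y-\bar u)^2$. By Cauchy–Schwarz, $|G_j(u)|=O(\theta\sqrt{n/m})\|u\|_V$.

If $\Pi u=0$, then $G_j(u)=2\int(p_j-\bar p)\langle p-\Pi p,u\rangle\,d\tau$, which gains a second factor $\theta$. Therefore

$$|G_j(u)|=O(\theta\sqrt{n/m})\,[u].\tag{7}$$

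These bounds control the standard deviation and the mean of $G_j(g)$. So $|G_j(g)|=\tilde O(\varepsilon\chi)v\sqrt n$ w.o.p.

**Step 2: a typical draw.** Row $j$ of $V\mathbb Eg=b$ reads

$$n_j\,\mathbb E(g_j-\bar g)=b_j+G_j(\mathbb Eg)+\gamma,\tag{8}$$

where $\gamma$ does not depend on $j$. The left side takes both signs, so $|\gamma|\le\max_j|b_j+G_j(\mathbb Eg)|$. Thus $\mathbb E\xi_j=\tilde O(\varepsilon)$. By the comparison with $V_\Pi$, the covariance of $\xi$ is $1\pm O(\theta)$ times the centering projection.

Since $m\ge L^2$, Gaussian concentration for $(\overline{\xi^2})^{1/2}$ and $\overline{(\xi-2)_+}$ shows that w.o.p.

$$\max_j|\xi_j|\le L,\qquad\overline{\xi^2}\le2,\qquad\xi_{\max}:=\max_j\xi_j\ge2.$$

These conditions are invariant under swaps within $Q$. A swap changes $G_j(g)$ by only $\tilde O(\varepsilon/m)v\sqrt n$. For each swap we may therefore restrict to an invariant event on which all these bounds hold.

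**Step 3: swapping.** The log-density of $g$ is $-\|g\|_V^2/(2v^2)+\langle g,b\rangle/v^2$, up to a constant. Swapping coordinates $i,j\in Q$ lowers $\|g\|_V^2$ by

$$\sum_{y\ne i,j}(N_{jy}-N_{iy})\big((g_j-g_y)^2-(g_i-g_y)^2\big).$$

Including the terms $y=i,j$ changes this by $\tilde O(\varepsilon/m)v^2$. Center all coordinates at $\bar g$. The cross term is then $-2(g_j-g_i)(G_j(g)-G_i(g))$. So the swap lowers the log-density by

$$\Theta_{ji}=(\xi_j-\xi_i)(w_j-w_i)-\tfrac12(\xi_j^2-\xi_i^2)(d_j-d_i)+\tilde O(\varepsilon\chi)=\tilde O(\varepsilon).$$

Let $\mathbb E_j$ denote expectation restricted to the event that $j$ wins. Then $p_i=\mathbb E_je^{-\Theta_{ji}}$. Averaging over $i$, and using $\bar\xi=\bar w=\bar d=0$, gives

$$\bar p=\mathbb E_j\Big[1-\xi_{\max}w_j+\tfrac12(\xi_{\max}^2-\overline{\xi^2})d_j-\Psi\Big]+\bar p\,\tilde O(\varepsilon^2+\varepsilon\chi),\qquad\Psi=\overline{\xi w}-\tfrac12\overline{\xi^2d}.$$

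The quantities $\xi_{\max}$ and $\overline{\xi^2}$ are swap-invariant. By the same change of variables, their restricted moments depend on $j$ only through an error $\bar p\,\tilde O(\varepsilon)$. The term $\Psi$ is $\tilde O(\varepsilon)$ and changes by $\tilde O(\varepsilon/m)$ under a swap. So $\mathbb E_j\Psi$ is independent of $j$ within the stated error.

This proves (6) up to an additive constant, with $\alpha'$ the conditional mean of $\frac12(\xi_{\max}^2-\overline{\xi^2})$. Averaging over $j$ shows that the constant lies within the error.

**Step 4: induction.** For large $c_0$ and $C$, the error in (6) is at most $\varepsilon$. We have $d(n_j-n)=(p_j/\bar p-1)\,dn$, and the term $-\alpha'd_j$ only shrinks $|n_j-n|$. Since $\alpha|w_j|\le6L^2\varepsilon$, it follows that $|d_j|\le8L^2\varepsilon$. Then (6) gives $|p_j/\bar p-1|\le9L^4\varepsilon<\theta$, so balance persists. ∎

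### B.3 The field and the leaders

Let $k=k_\star$, and let $f$ vanish on $F$ with $\|f\|\le1$. Use the classes $\{1\},\{2\},F$. Bars now denote averages over $F$, so $n=1+\bar N$ and $g=\tilde f-f$. We consider two settings.

- (I) $v\ge L^C$ and $\varepsilon=\max(1/v,K^{-1/4})$.
- (II) $v\ge1$ and $\varepsilon=K^{-1/4}$, for as long as $\bar N\le K^{-1/2}$.

Put $\ell=\sum_{j\in F}p_j$ and $\hat p_j=p_j/\ell$ for $j\in F$. For a leader $h$, put $\nu_h=\sum_{j\in F}N_{hj}$ and $\nu'_h=\nu_h+1/K$. Let $\nu=\nu_1+\nu_2$.

Let $H$ be the leaders' block of $V$, and let $\sigma_h^2=(H^{-1})_{hh}$. Then $1/(\nu+2/K)\le\sigma_h^2\le1/\nu_h'$.

Write $W_1=-M+U_1$ and $W_2=M+U_2$, where $M$ collects the duels between the two leaders. Put $\varsigma=1+\|(W_1,W_2)\|_{H^{-1}}$. Inequality (2) for $M,U_1,U_2$ and Cauchy–Schwarz give $\varsigma=O(L)$. They also give $\varsigma=O(L^{1/4})$ at all times with probability $1-o(1)$.

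**Lemma 4.** *In both settings, (6) holds on $F$ with $b_j=W_j$ and error $\tilde O(\varepsilon^2)$. Also*

$$n(e_j-\bar e)=W_j-\bar W+\tilde O(\varepsilon\sqrt n),\qquad|e_h-\bar e|=\tilde O(\sigma_h+n^{-1/2}).\tag{9}$$

*If $v\le K^{1/4}$, then w.o.p. $\bar g=\tilde O(\varepsilon)$, $\langle\hat p(u),g\rangle=\tilde O(\varepsilon)$ for all past times $u$, and*

$$\tilde f_h=f_h+vX_h+O(\varsigma\sigma_h)+\tilde O(\varepsilon).\tag{10}$$

*Here $(X_1,X_2)\sim\mathcal N(0,H^{-1})$ is independent of the field's draw.*

*Proof.* The first condition in (5) follows from (G2). Lemma 2 gives $[e]=\tilde O(\varepsilon\sqrt K)$, so $\chi=\tilde O(\varepsilon)$ and Lemma 3 applies. Equations (7) and (8) give $e_j-\bar e=\tilde O(n^{-1/2})$. Replacing $n_j$ by $n$ in (8) and averaging gives the first part of (9).

Summing the rows of $Ve=W-\Lambda f$ gives $\sum_x\Lambda_x(f_x+e_x)=0$. Since $|e_h|\le\sqrt K\|e\|_V=\tilde O(K)$, we get $\bar e=\tilde O(1/K)$. Since $V\succeq\Lambda$, the field's draw has covariance at most $v^2I$. Together with $K\hat p_j=1\pm\theta$, this gives the bounds on $\bar g$ and $\langle\hat p(u),g\rangle$.

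Given the field's draw, $(g_1,g_2)$ has covariance $v^2H^{-1}$ and mean $H^{-1}b'$, where

$$b'_h=W_h-f_h/K+\int\langle\hat p(u),g\rangle\,d\nu_h(u).\tag{11}$$

The matrix $H^{-1}$ has nonnegative entries, and $H\mathbf 1=(\nu'_1,\nu'_2)^\top$. So the conditional mean of $g_h-\bar g$ has absolute value at most

$$O\big((\varsigma+|\bar g|)\sigma_h\big)+\max_u|\langle\hat p(u),g\rangle-\bar g|.$$

This proves (10). Evaluating it at the mean of the field's draw proves the second part of (9). ∎

## C Proof of Theorem 1

**Structure of the Proof.** We first give the two leaders equal utility. Section C.1 computes the lead of one over the other, and Section C.2 treats the first rounds. Section C.3 quantifies the winner's curse. Section C.4 shows that it locks out one leader. Section C.5 shows that the lock-out lasts and then separates the utilities.

We are in setting (I) with $\varepsilon=1/v$. Note that $K^{-1/2}\le v^{-2}$. Put

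$$\rho=L^{-6},\qquad\eta=v^{-1/8}+v^2/\sqrt K\le2L^{-C/8}.$$

By the choice of $C$, any $\tilde O(\eta)$ term is below every power of $1/L$ that we need.

Define $z\ge2$ by $z^2\Phi(-z)=2\pi v^4/(K^2\rho^3)$. Then $2L\le z^2\le5L$. Put

$$\ell_0=K\Phi(-z)=\tilde O(\eta),\qquad P_0=\frac{K\rho}{4\ell_0}=\frac{z^2K^2\rho^4}{8\pi v^4}.$$

Take $f_1=f_2=a:=vz$ and $f=0$ on $F$, so that $\|f\|=o(1)$.

We use the clock $r=\bar N/\rho$ and track the imbalance and the excess score

$$\phi=\frac{p_2-p_1}{p_1+p_2},\qquad c=\langle\hat p,W\rangle-\bar W.$$

A superscript $\circ$ denotes the average over the past with respect to $d\nu$. Put $Y=\int\phi c\,d\nu-\nu\phi^\circ c^\circ$. From the definitions,

$$d\nu=(1-\ell)K\rho\,dr,\qquad dN_{12}=\frac{\ell_0}\ell(1-\ell)^2(1-\phi^2)P_0\,dr,\qquad dY=(\phi-\phi^\circ)(c-c^\circ)\,d\nu.\tag{12}$$

### C.1 The lead

Put $\nu_*=\nu_1'\nu_2'/(\nu_1'+\nu_2')$ and $P=N_{12}+\nu_*$. Given the field's draw, $\tilde f_2-\tilde f_1$ has variance $v^2/P$. Let $\zeta$ be its conditional mean divided by its conditional standard deviation.

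**Lemma 5.** *W.o.p.,*

$$|\zeta|=\tilde O\Big(\frac1v+\frac{\nu_*}{v^2\sqrt P}\Big),\qquad v\sqrt P\,\zeta=M+\frac Y{2n}+\tilde O\Big(\sqrt{\nu_*}+v^{-2}\!\int|\phi|\,d\nu\Big).\tag{13}$$

*Proof.* Inverting $H$ gives $v\sqrt P\zeta=(\nu_1'b_2'-\nu_2'b_1')/(\nu_1'+\nu_2')$. Substitute (11). The direct duels contribute $M$, and $|M|\le L\sqrt P$. The terms $U_h-a/K$ contribute $O(L\sqrt{\nu_*})$. The integrals contribute $\tilde O(\nu_*/v)$. This proves the first bound.

More precisely, the integrals contribute

$$\frac12\int\Big(\phi(u)-\frac{\nu\phi^\circ}{\nu+2/K}\Big)\langle\hat p(u),g\rangle\,d\nu(u).$$

The field vector $\hat p(u)-\mathbf 1/K$ has entries $\tilde O(1/(vK))$. Its inner product with $g-e$ is therefore $\tilde O(K^{-1/2})$ w.o.p. Its inner product with $W-W(u)$ is a martingale, of size $\tilde O(\sqrt{n/K})$ by (G2). With (9), this gives

$$\langle\hat p(u),g\rangle=\bar g+c(u)/n+\tilde O(v^{-2}).$$

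On substituting, $\bar g$ cancels up to $\tilde O(1/K)$, and the second bound follows. ∎

### C.2 The first rounds

**Lemma 6.**

*(i) While $\nu\le v$, we have $p_1,p_2\ge1/5$ and $\ell\ge\ell_0/5$.*

*(ii) Afterwards, $\ell\le2\ell_0$ and $n\le q+2$. If also $r\le L^3$, then $\ell\sim\ell_0$ and $\alpha\sim z$, and for some $\zeta$ satisfying (13),*

$$\phi=2\Phi(\zeta)-1+\tilde O(\sigma_1+\sigma_2+v^{-2}).\tag{14}$$

*(iii) At $r_0=v^{-3/4}$, we have $\int_0^{r_0}v|\phi|\,dr=\tilde O(\eta)$, $N_{12}\sim P_0r_0$ and $\sigma_h=\tilde O(\eta/v)$.*

*Proof.* Suppose first that $r\le L^3$, so that $\bar N\le L^{-3}$. The vector $(g_j/v)_{j\in F}$ has means $\tilde O(1/v)$ and covariance $(1\pm O(L^{-3}))I$.

Let $z'=z+o(1/z)$. Each coordinate exceeds $z'$ with probability $(1+o(1))\Phi(-z)$. Two given coordinates both exceed it with probability $O(\Phi(-\sqrt2z))=O(z)\Phi(-z)^2$. Bonferroni's inequalities and a union bound give

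$$\Pr(\max_Fg_j>vz')\sim\ell_0,\qquad\Pr(|\max_Fg_j-a|\le vu)=\tilde O(u)\quad(u\le1/L).\tag{15}$$

(i) Inductively, $K\bar N\le\frac52\nu$, so (15) applies. Since $\sigma_h\ge(2v)^{-1/2}$, the errors in (10) are $o(v\sigma_h)$. By (13), $\zeta=o(1)$.

The variables $X_1$ and $X_1-X_2$ are nonnegatively correlated. So leader 1 exceeds both $a$ and leader 2 with probability at least $1/4-o(1)$, while the field exceeds $a$ with probability $o(1)$. The same holds for leader 2.

The variables $X_1$ and $X_2$ are also nonnegatively correlated. So, given a typical field draw, both leaders lie below $a$ with probability at least $1/4-o(1)$. Hence $\ell\ge\ell_0/5$.

(ii) Now $\sigma_h^2\le5/v$. By (10), the leaders' draws are w.o.p. within $v\tilde O(\sigma_1+\sigma_2+v^{-2})=v\tilde O(\eta)$ of $a$.

We have $g_j=\bar g+v\xi_j/\sqrt n$. While $n\le q+2$, a union bound therefore gives $\ell\le(1+o(1))K\Phi(-z\sqrt n)$, up to a negligible error. This is $O(K^{-q})$ once $n\ge q+1$. Since $dn/d\tau=2\ell/K$, the value $q+2$ is never reached.

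For $r\le L^3$, (15) gives $\ell\sim\ell_0$. When the field wins, $\xi_{\max}\ge z-o(1)$ w.o.p. Also $\Pr(\xi_{\max}>z+1)\le\ell_0e^{-z/2}=o(\ell_0/L)$. Hence $\alpha\sim z$.

By (15), we may replace the event that a leader wins by $\{\max_Fg_j\le a\}$, at the cost of the error in (14). Up to this error, $\phi$ is the conditional mean of $2\Phi(\zeta)-1$ on that event. The intermediate value theorem gives (14).

(iii) We claim that $|\zeta|=\tilde O(1/v+\sqrt r)$ and $\phi=o(1)$ whenever $\nu\ge v$ and $r\le r_0$. For $\nu\le2v$, this follows from (13), (14) and $P\ge\nu_*$. Beyond that point, the claim at earlier times and (12) give $P=\Omega(P_0r)$. Then $\nu_*/(v^2\sqrt P)=\tilde O(\sqrt r)$, which closes the induction.

It follows that $\nu_h\ge\nu/5$ and $\sigma_h=\tilde O((Kr)^{-1/2})$. Phase (i) ends at $r=\tilde O(v/K)=o(r_0)$. Integrating (14) gives

$$\int_0^{r_0}v|\phi|\,dr=\tilde O\big(v^2/K+r_0+vr_0^{3/2}+v/\sqrt K\big)=\tilde O(\eta).$$

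The remaining two claims follow from (12) and the bound on $\sigma_h$. ∎

In particular, any clock value $r\le L^3$ is reached by time $O(P_0r)$, well before the horizon.

### C.3 The winner's curse grows

**Lemma 7.** *For $r\le2L^2$, we have $c=o(L^{-3}/v)$. For $r_0\le r\le L^3$, we have $c-c^\circ\sim z\rho r/(2v)$. For $r\ge L^3$, we have $c^\circ=\Omega(L^{-3}/v)$.*

*Proof.* Put $J=\int c\,dn$. We first show that

$$\frac1K\sum_j(W_j-\bar W)^2=\bar N+\tilde O(K^{-1/2}),\qquad\frac1K\sum_j(N_j-\bar N)W_j=J+\tilde O(K^{-1/2}).$$

The process $K^{-1}\sum_jW_j^2$ has compensator $\bar N+O(1/K)$, and $\bar W=-(U_1+U_2)/K=\tilde O(K^{-1/2})$. The second sum has compensator $J$, because $d(N_j-\bar N)=(K\hat p_j-1)\,dn$. Both martingale parts have variation $\tilde O(1/K)$, so (G2) gives the two estimates.

Multiply (6) by $W_j-\bar W$ and average over the field. This gives

$$c=\frac{dJ}{dn}=\frac{\alpha\bar N}{v\sqrt n}-\frac{\alpha'}nJ+\tilde O(v^{-2}).\tag{16}$$

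Suppose $\bar N\le L^{-3}$. Since $\alpha'\ge0$, (16) gives $|J|\le L\bar N^2/v+\tilde O(v^{-2})$. Hence $\alpha'|J|\le\bar N/v+\tilde O(v^{-2})$. As $\alpha\sim z\to\infty$, we obtain

$$c=(1+o(1))z\rho r/v+\tilde O(v^{-2}).$$

This also holds in phase (i), where both sides are $\tilde O(v^{-2})$. The first two claims follow.

Suppose $\bar N\ge L^{-3}$, and solve (16) by variation of constants. The main forcing term is nonnegative. It is $\Omega(\bar N/v)$ on the last interval of length $L^{-3}/2$, where the damping factor is $1-o(1)$. So $J=\Omega(\bar NL^{-3}/v)$. Finally, $c=\tilde O(1/v)$ and (12) give $c^\circ=J/\bar N+\tilde O(\eta/v)$. ∎

### C.4 The symmetry breaks

**Lemma 8.** *With probability $1-o(1)$, we have $\nu_1,\nu_2\ge K\rho/3$ at $r=1$, and one of $p_1,p_2$ is negligible throughout $2L^2\le r\le L^3$.*

*Proof.* Rescale by

$$\mathsf M=\frac M{\sqrt{P_0}},\quad\mathsf Y=\frac Y{2\sqrt{P_0}},\quad\mathsf P=\frac P{P_0},\quad\psi=\sqrt{\pi/2}\;v\phi,\quad\mathsf I=\int_0^r|\psi|.$$

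By Lemma 6(iii), $\mathsf I$ and $\mathsf Y$ are $\tilde O(\eta)$ up to $r_0$. Let $\phi_*$ be the maximum of $|\phi|$ over $[r_0,r)$. On $[r_0,L^3]$, equation (12) and Lemmas 5–7 give

$$\begin{aligned}&\phi=2\Phi(\zeta)-1+\tilde O(\eta/v),\qquad v\sqrt{\mathsf P}\,\zeta=\mathsf M+(1+o(1))\mathsf Y+\tilde O(\eta)(1+\mathsf I),\\&(1-\phi_*^2-o(1))\,r\le\mathsf P\le(1+o(1))\,r,\\&\mathsf Y'=(1+o(1))\,r(\psi-\psi^\circ),\qquad r\psi^\circ=\int_0^r\psi+o(1+\mathsf I).\end{aligned}\tag{17}$$

The choice of $z$ is what makes the coefficient in $\mathsf Y'$ equal to one.

**Step 1: the linear limit.** Since $\langle\mathsf M\rangle=N_{12}/P_0\le2(1+r)$, Doob's inequality on dyadic intervals shows that $\Xi=\sup_{r\le L^3}|\mathsf M|/(1+r)$ is tight.

Fix $r_\infty<\infty$. While $r\le r_\infty$ and $\phi_*\le1/10$, (17) gives

$$|\psi|\le2(|\mathsf M|+|\mathsf Y|+1+\mathsf I)/\sqrt r,\qquad|\mathsf Y'|\le2(r|\psi|+1+\mathsf I).$$

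By Gronwall's inequality, $|\mathsf Y|+\mathsf I\le C_{r_\infty}(1+\Xi)$, with a constant depending only on $r_\infty$. For bounded $\Xi$, this forces $\phi=O(1/(v\sqrt{r_0}))=o(1)$ on all of $[r_0,r_\infty]$. This proves the claim about $\nu_h$, and shows that $\langle\mathsf M\rangle\to r$.

A martingale with uniformly vanishing jumps and predictable variation tending to $r$ converges to a Brownian motion $\mathsf m$ (Ethier and Kurtz, 1986, Theorem 7.1.4). By (17) and Gronwall's inequality again, $\mathsf Y$ converges in law on compact intervals to the solution of

$$\mathsf y'(r)=\sqrt r\,(\mathsf m+\mathsf y)(r)-\int_0^r\frac{(\mathsf m+\mathsf y)(u)}{\sqrt u}\,du,\qquad\mathsf y(0)=0.$$

**Step 2: the limit is unstable.** The paths $\mathsf m$ for which $\mathsf y/(1+r)^2$ is bounded form a measurable linear subspace $\mathcal S$.

Choose $\mathsf m_0$ so that $\mathsf x=\mathsf m_0+\mathsf y$ equals $r^2$ on $[0,4]$, and keep $\mathsf m_0$ constant afterwards. For $r\ge4$, as long as $\mathsf x/r^2$ has been nondecreasing, the equation gives $\mathsf x'\ge\frac35\sqrt r\,\mathsf x>2\mathsf x/r$. This growth therefore continues forever, so $\mathsf m_0\notin\mathcal S$.

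The path $\mathsf m_0$ has a square-integrable derivative. Brownian motion is thus a nondegenerate Gaussian multiple of $\mathsf m_0$ plus an independent process. Each line parallel to $\mathsf m_0$ meets $\mathcal S$ at most once. Hence $\mathcal S$ has probability zero.

**Step 3: exponential growth.** Fix a large constant $\Xi_0$, and put $C'=(C_{100}+100)(1+\Xi_0)$. Consider the event that $\Xi\le\Xi_0$ and that $|\mathsf Y|$ reaches $C'(1+r)^2$ before $r_\infty$. By Steps 1 and 2, its limiting probability is arbitrarily close to one when $\Xi_0$ and then $r_\infty$ are large.

Work on this event. Let $r_1>100$ be the first hitting time, and assume by symmetry that $\mathsf Y(r_1)>0$. Let $r_2$ be the next time at which $\mathsf Y=v\sqrt r/20$.

We claim that $\mathsf Y'\ge\sqrt r\,\mathsf Y/3$ on $[r_1,r_2]$. Suppose that $\phi_*\le1/10$ and that

$$|\mathsf Y(u)|\le\mathsf Y(r)\frac{(1+u)^2}{(1+r)^2}\quad\text{for all }u\le r.$$

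Both conditions hold at $r_1$. The martingale $|\mathsf M(u)|$ is then at most $1/100$ of the right side. For $r\ge100$,

$$\int_0^r(1+u)^2u^{-1/2}du\le0.41\sqrt r(1+r)^2.$$

So (17) yields $\mathsf I\le\frac12\sqrt r\,\mathsf Y$ and $0.9\,\mathsf Y/\sqrt r\le\psi\le1.1\,\mathsf Y/\sqrt r$. Hence $\mathsf Y'\ge\sqrt r\,\mathsf Y/3>2\mathsf Y/(1+r)$, and $\phi\le1/20$. Both conditions therefore persist, which proves the claim.

It follows that $r_2\le L$, while Step 1 shows that $r_2\to\infty$. Also $\psi\le\mathsf Y'$ on $[r_1,r_2]$. So $\mathsf I(r_2)=O(v\sqrt{r_2})$ and $\phi^\circ(r_2)=o(1)$.

**Step 4: lock-out.** On $[r_2,1.01r_2]$ we have $\phi^\circ\le0.011$. While $\mathsf Y\ge v\sqrt r/20$, (17) gives $\phi\ge0.035$, and so $\mathsf Y'\ge vr/50$. The condition therefore persists, and $\mathsf Y\ge vr_2^2/5000\ge vr$ at $r=1.01r_2$.

From then on, while $\mathsf Y\ge vr$, we have $\zeta\ge0.9\sqrt r$ and hence $r(1-\phi)=o(1)$. Since $1-\phi\ge0$, we also have $r(1-\phi^\circ)\ge r_2/2$. So $\mathsf Y'\ge2v$, and the condition persists up to $L^3$. For $r\ge2L^2$, we get $\zeta\ge L$ w.o.p., which makes $p_1$ negligible. ∎

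### C.5 Putting everything together

Suppose leader 1 is locked out as in Lemma 8. We show by induction that $p_1$ stays negligible for $r\ge L^3$.

Under the induction hypothesis, all but a negligible part of leader 1's play occurred at $r\le2L^2$. So $P=O(P_0L^2)$. Since $\phi\,d\nu=d\nu-2\,d\nu_1$, Lemmas 7 and 8 give

$$Y=2\int\big(c^\circ-c(u)\big)\,d\nu_1(u)=\Omega(K\rho L^{-3}/v).$$

We have $n=O(1)$ and $\nu=O(K)$. In (13), the integral error is therefore $\tilde O(K/v^2)=o(Y)$. The terms $M$ and $\tilde O(\sqrt{\nu_*})$ change $\zeta$ by $\tilde O(1/v)$. Thus

$$\zeta=\Omega\Big(\frac{K\rho L^{-3}}{v^2L\sqrt{P_0}}\Big)=\Omega\Big(\frac{L^{-4}}{z\rho}\Big)=\Omega(L^{3/2}),$$

which closes the induction.

At the horizon,

$$\int(1-p_2^2)\,d\tau\le N_1+K\bar N=O(P_0L^2+K)=o(K^2/L).$$

Let $\mathcal A_h$ be the event that at most $K^2/(L\omega)$ rounds differ from $(h,h)$. By (G1), $\Pr(\mathcal A_1\cup\mathcal A_2)\to1$. By symmetry, $\Pr(\mathcal A_2)\ge1/2-o(1)$.

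Now lower $f_2$ by $1/K$. This leaves $\kappa$ unchanged and keeps $\|f\|\le1$. By (4), it changes $\Pr(\mathcal A_2)$ by $O(L^{-1/2})$. On $\mathcal A_2$,

$$R(T)\ge(1-o(1))\frac{sT}{4K}=\Big(\frac12-o(1)\Big)K^{(q-3)/2}\sqrt{KT}.\qquad∎$$

## D Proof of Theorem 2

### D.1 The lower bound

Theorem 1 covers $L^C\le v\le K^{1/4}L^{-C}$. Two ranges remain.

**Large scales, $v\ge K^{1/4}L^{-C}$.** Let $f_1=a=\min(v,K)K^{(1-q)/2}$, and let all other utilities be zero. We are in setting (I).

The least played field arm $j$ has $n_j\le3K^{q-1}$, so $a\le2v\sigma(1,j)$. Conditioning reduces variance, so $\sigma_1\le\sigma(1,j)$. Then (9) gives $|e_1-e_j|\le v\sigma(1,j)$.

In every round, $j$ therefore beats arm 1 in a draw with probability at least $\Phi(-3)-o(1)$. By (3), $R(T)=\Omega(\min(v,K)\sqrt{KT})$.

**Small scales, $1\le v\le L^C$.** Start with $f_1=f_2=a=L^{C+2}$ and $f=0$ on $F$. Work in setting (II), on the event that $\varsigma=O(L^{1/4})$.

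The field's draws are below $a/2$ w.o.p. By (10), leader 1 exceeds $a-1$ with probability at least $\Phi(-O(L^{1/4}))=K^{-o(1)}$. Hence $K\bar N\le K^{o(1)}\nu$.

Once $\nu\ge2$, some leader has $\sigma_h\le1$. Its draw then exceeds $a/2$ w.o.p., and $\ell$ is negligible from that point on. So $\bar N\le K^{-1+o(1)}$ throughout, and setting (II) never ends.

With probability $1-o(1)$, a fixed field arm $j$ thus appears in at most $K^{-1/2}/\omega$ rounds. Raise $f_j$ to $2a$, which keeps $\|f\|\le B$. By Lemma 1, the argument above applies to the algorithm run with the new $\kappa$. By (4), the same event still has probability $1-o(1)$. On it, $R(T)=\Omega(saT)$, which exceeds the claimed bound. ∎

### D.2 Play counts

The next lemma adapts to duels the comparison of a suboptimal arm with the optimal one in Agrawal and Goyal (2017).

**Lemma 9.** *Suppose that $|e_x-e_y|\le v\sigma(x,y)$ has held so far for all pairs. Then $N_x\Delta_x^2=O(v^2L^4)$ for all $x$.*

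*Proof.* Fix $x\ne x^\star$. Put $\sigma=\sigma(x,x^\star)$ and $S=\tilde f_{x^\star}-\tilde f_x$. Then $S$ has standard deviation $v\sigma$ and mean at least $\Delta_x-v\sigma$.

Regress on $S$, writing $\tilde f_y-\tilde f_x=u_yS+E_y$, where $E$ is independent of $S$ and $u_x=0$. Up to an additive constant, $u=\sigma^{-2}V^{-1}(\mathbf 1_{x^\star}-\mathbf 1_x)$. Differentiating $\sigma^2$ therefore gives

$$\frac d{d\tau}\sigma^{-2}=2\operatorname{Var}_{y\sim p}(u_y).$$

Suppose that $x$ wins at $(E,S_0)$ with $S_0\in[-Lv\sigma,0]$, and that $y$ wins at $(E,S_1)$ with $S_1\ge v\sigma$. Then $u_yS_0+E_y\le0$ and $u_yS_1+E_y\ge S_1$. Subtracting gives $u_y\ge1/(1+L)$.

The values of $E$ that admit such an $S_0$ have probability at least $p_x$, up to a negligible error. Independently, $S\ge v\sigma$ with probability at least $\Phi(-2)$. So $p$ puts mass $\Omega(p_x)$ on $\{y:u_y\ge1/(1+L)\}$, and mass at least $p_x$ on $\{y:u_y=0\}$. The variance is thus $\Omega(p_x/L^2)$, and $N_x=O(L^2\sigma^{-2})$.

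Finally, $\sigma$ is nonincreasing, and $p_x$ is negligible once $\Delta_x>Lv\sigma$. The bound follows. ∎

### D.3 The upper bound

Let $\varepsilon=K^{-1/4}$. Put two arms in the same class when they agree on both

$$\lfloor\varepsilon^{-1}\log\Lambda_x\rfloor\qquad\text{and}\qquad\lfloor L^2\varepsilon^{-1}\log(\Delta_x+K^{-q})\rfloor.$$

This gives $O(L^4\sqrt K)$ classes. Split each class with fewer than $9L^{2c_0}$ arms into singletons. Then $D=\tilde O(\sqrt K)$, and $Z=\tilde O(K^{1/4})+B=o(v)$.

Suppose the run is balanced. Lemma 2 gives $[e]\le v$ and the hypothesis of Lemma 9. We verify (5) for a non-singleton class $Q$.

Let $\operatorname{osc}$ be the range of $f$ on $Q$. For each $j\in Q$, we have $\operatorname{osc}\le2\varepsilon L^{-2}(\Delta_j+K^{-q})$. Lemma 9 then gives $\sqrt{N_j}\operatorname{osc}=O(\varepsilon v)$. The norm bound gives $\sqrt{\Lambda_j}\operatorname{osc}=O(B)$. Since $\varepsilon v\ge BL^C$, we conclude that $\sqrt n\operatorname{osc}=O(\varepsilon v)$.

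Now $b=W-\Lambda f+V(f-f^Q)$, so

$$|b_j|\le(L+B)\sqrt{n_j}+2n_j\operatorname{osc}\le3L\varepsilon v\sqrt n.$$

Also $\Pi(f-f^Q)=0$ and $\|f-f^Q\|_V=O(\varepsilon v\sqrt m)$. Hence

$$\chi\le2/\sqrt m+O(\theta\varepsilon)\le L^{-c_0}.$$

By Lemma 3, the run stays balanced up to the horizon. Lemma 9 and Cauchy–Schwarz give

$$\sum_xN_x\Delta_x=O(vL^2)\sum_x\sqrt{N_x}=O\big(vL^2K^{(q+1)/2}\big).$$

By (3), $R(T)=O(vL^2\sqrt{KT})$ w.o.p. Since $R(T)\le T=K^{q+A}$, the bound also holds in expectation. ∎

## E Proof of Proposition 1

(a) We use the original units and the saturation argument of Chowdhury and Gopalan (2017). After $m$ pulls, arm $x$ has posterior variance $\sigma_x^2=1/(k(x,x)^{-1}+m)\le1/(1+m)$. W.o.p., every arm's first $m$ noise terms sum to at most $L\sqrt m$ in absolute value, for all $m\le T$. Its posterior mean is then within $v\sigma_x$ of $f(x)$, and its draws are w.o.p. within $d\sigma_x$, where $d=2vL$.

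Call $x$ unsaturated if $\Delta_x\le d\sigma_x$. An unsaturated arm is selected whenever the optimal arm's draw exceeds its true value. This has probability at least $\Phi(-1)-o(1)>0.1$.

Let $\bar x$ be the unsaturated arm of least variance. Then $\sigma_{\bar x}\le10\,\mathbb E[\sigma_{x_t}\mid\text{past}]$ and $\Delta_{x_t}\le2d\sigma_{\bar x}+d\sigma_{x_t}$. Summing with $\sum_t\sigma_{x_t}\le2\sqrt{(K+2)T}$ proves the claim.

(b) For $T/2\le t\le T$, we have $\Gamma(t)=\Theta(KL)$. For the upper bound, the determinant has $K+2$ factors, each at most $K^{O(1)}$. For the lower bound, split the rounds evenly among $\lfloor K/2\rfloor$ disjoint pairs of field arms. Thus $v_t=\Theta(\sqrt{KL})$ in the second half of the run.

Take $f_1=\sqrt{KL}\,K^{(1-q)/2}$ in units of $s$, and set all other utilities to zero. By (G3), $\|e\|_V=O(\sqrt{KL})$. For the least played field arm $j$, it follows that $f_1+e_1-e_j=O(v_t)\sigma(1,j)$.

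Lemma 1 applies round by round. Hence $1-p_1=\Omega(1)$ throughout the second half. By (3),

$$R(T)=\Omega(K\sqrt{LT})=\Omega\big(\beta_T(\delta)\sqrt{T\Gamma(T)/L}\big).\qquad∎$$
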